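# Full Capacity Within One Headway of FIFO at Unmanaged Intersections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passing vehicles in first-in-first-out (FIFO) order wastes capacity, but reordering them can make individual vehicles much later. This paper determines how much lateness is unavoidable in the model of Liu and Kochenderfer, for any connected conflict graph with a same-lane headway $S$ and a larger gap between conflicting vehicles. We construct an online policy under which, for every arrival sequence, no vehicle passes later than under FIFO if the graph is not complete, and none passes more than $S$ later if it is complete. The same bounds hold against FIFO restarted when the vehicle arrives. Under Poisson traffic on every lane, the policy has finite average delay at every load below capacity, without knowing the rates. For $S>0$ and fixed lane proportions, its delay has the optimal heavy-traffic order. On complete graphs, any tolerance below $S$ forces the FIFO order.

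## I. Introduction

The passing order at an intersection affects both how many vehicles it can serve and which of them wait. Under FIFO, a vehicle's passing time is settled when it arrives. However, FIFO alternates often between conflicting lanes, and each alternation costs time. Platoons save this time by making some vehicles wait for later arrivals.

Liu and Kochenderfer [1], [2] introduced an event-driven model of unmanaged intersections and compared FIFO with a flexible order policy on two lanes. They observed that reordering can leave some vehicles worse off than under FIFO, and they left the tradeoff between fairness and efficiency open.

Efficient orders have been obtained from batching [3] and polling [4]. For two lanes, Cheng et al. [5] gave the stability region of FIFO and showed that clearing one lane before switching maximizes capacity. That rule can hold a vehicle for arbitrarily long. Simulation studies [6], [7] also report a tension between fairness and efficiency. To our knowledge, no earlier policy is known to attain full capacity while bounding every vehicle's lateness relative to FIFO, even for two lanes.

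Related guarantees appear in computer scheduling. The fair sojourn protocol [8] finishes every job no later than processor sharing does, and Nudge [9] improves on FIFO in distribution. In both cases the reference policy already has full capacity. Our definition of fairness follows the idea of a fair start time [10], and one of our local moves is a form of conservative backfilling [11]. We also use two established tools: time sharing among compatible lanes [12], and finite patterns that erase the memory of a max-plus recursion [13].

This paper shows that a FIFO guarantee need not cost capacity. A certain short pattern of arrivals can be reordered to save time, at no cost to any vehicle or at a cost of $S$ to one vehicle. A long queue contains many such patterns. The time saved on them pays for the waiting that platoons impose.

For connected conflict graphs, the contributions are:

1. An online policy with lateness at most $S$ on complete graphs and zero on all other graphs, for every arrival sequence.
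2. A proof that, under Poisson traffic on every lane, this policy attains full capacity and, for $S>0$, the optimal order of delay.
3. A proof that the tolerance $S$ cannot be reduced on complete graphs, which determines the capacity at every tolerance.

Section II presents the model. Section III constructs and analyzes the policy. Section IV relates fairness to capacity, topology, and passing order. Section V concludes.

## II. Traffic Model

We use the model of [1]. There are $K\ge2$ lanes, and the conflict graph $\mathcal G$ is connected. The temporal gaps, written $\Delta_s$ and $\Delta_d$ in [1], are denoted $S$ and $D$. We assume $0\le S<D$ throughout.

### A. Microscopic Interactions

Vehicle $i$ has lane $s_i$ and desired passing time $a_i$, called its arrival time. An *input* is any such sequence with $0<a_1<a_2<\cdots$ and $a_i\to\infty$. Let $\Delta(i,j)$ be $S$ if $s_i=s_j$, $D$ if the two lanes conflict, and $-\infty$ otherwise.

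A *schedule* assigns finite passing times $t_i\ge a_i$. Vehicles in one lane pass in index order, at least $S$ apart. Conflicting vehicles pass at least $D$ apart. A policy is *online* if its decisions up to time $u$ depend only on arrivals up to time $u$.

### B. Fairness

Let $P_u=\{j:t_j<u\}$. If the intersection switched to FIFO at time $u$, each vehicle $i\notin P_u$ would pass at

$$
f_i^u=\max\Big\{u,\ a_i,\ \max_{j\in P_u}\big(t_j+\Delta(j,i)\big),\ \max_{j<i,\ j\notin P_u}\big(f_j^u+\Delta(j,i)\big)\Big\}. \tag{1}
$$

We call $f^u$ the *FIFO continuation*. The FIFO policy of [1] is $f^0$. If a schedule follows $f^u$ during $[u,v)$, induction in (1) gives $f^v=f^u$ outside $P_v$.

For a tolerance $\theta\ge0$, a schedule is *$\theta$-fair* if

$$
t_i\le f_i^u+\theta\qquad\text{for all } i \text{ and all } 0\le u\le a_i. \tag{2}
$$

A policy is $\theta$-fair if (2) holds on every input. FIFO is $0$-fair.

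The case $u=0$ is the comparison raised in [1]. On its own it becomes weak when FIFO is overloaded. The case $u=a_i$ remains meaningful at every load, since it promises each vehicle its FIFO time behind the queue that it actually finds. In particular, a vehicle that finds $Q$ others waiting is delayed by at most $(Q+1)D+\theta$, whatever arrives later.

### C. Traffic Flows

*Poisson traffic* consists of independent Poisson flows with rates $\lambda_k>0$. Let $\lambda=\sum_k\lambda_k$ and $p_k=\lambda_k/\lambda$. The average delay is

$$
\bar d=\limsup_{N\to\infty}\frac1N\sum_{i\le N}E(t_i-a_i).
$$

With $I$ ranging over the independent sets of $\mathcal G$, define

$$
\chi(p)=\min\Big\{\sum_I\omega_I:\ \omega\ge0,\ \sum_{I\ni k}\omega_I\ge p_k\text{ for all }k\Big\}. \tag{3}
$$

The same definition applies to any nonnegative vector. Put $\gamma=S\chi(p)$, and call $\rho=\lambda\gamma$ the *load*.

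By duality, there are weights $y_k\in[0,1]$ with $\sum_kp_ky_k=\chi(p)$ and $\sum_{k\in I}y_k\le1$ for all $I$. Vehicles passing less than $S$ apart use distinct, compatible lanes. Hence every schedule satisfies

$$
\sum_i y_{s_i}\mathbf 1\{t_i\le u<t_i+S\}\le1\qquad\text{for all }u. \tag{4}
$$

We use two standard facts [14]. First, an M/G/1 queue with service time $\sigma$ and $\lambda E\sigma<1$ has time-average workload and stationary mean wait both equal to $\lambda E\sigma^2/(2(1-\lambda E\sigma))$. Its stationary wait is distributed as the supremum of the associated random walk. Second, the supremum of a random walk with negative drift and finite variance has finite mean.

## III. Delay under Fair Policies

Let $\theta^*=S$ if $\mathcal G$ is complete, and $\theta^*=0$ otherwise.

**Theorem 1 (Fairness at Full Capacity).** *There is a deterministic online policy, depending only on $\mathcal G$, $S$, and $D$, with the following properties.*

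*(a) It is $\theta^*$-fair.*

*(b) Under any Poisson traffic with $\rho<1$,*

$$
\bar d\le\limsup_{i\to\infty}E(t_i-a_i)\le C\Big(1+\frac{\lambda}{1-\rho}\Big), \tag{5}
$$

*where $C$ depends only on $\mathcal G$, $S$, $D$, and $\min_kp_k$.*

We first prove the matching lower bounds. We then define the policy and prove (a) and (b).

### A. Necessary Conditions

**Proposition 2 (Lower Bound on Delay).** *Let $S>0$. Under Poisson traffic, every policy, whether or not it is fair or online, has $\bar d=\infty$ if $\rho\ge1$. If $\rho<1$, it has*

$$
\bar d\ge\frac{S\chi(p)^2}{2(1-\rho)}-\frac S2 .
$$

*Proof.* Let vehicle $i$ bring work $Sy_{s_i}$, removed at rate $y_{s_i}$ during $[t_i,t_i+S)$. By (4), the remaining work is at least the workload $V$ of a unit-rate M/G/1 queue with the same arrivals and work. Thus

$$
\int_0^{a_N}V(u)\,du\le S\sum_{i\le N}(t_i-a_i+S/2).
$$

For $\rho<1$, the time average of $V$ is $\lambda S^2\sum_kp_ky_k^2/(2(1-\rho))$, and $\sum_kp_ky_k^2\ge\chi(p)^2$. For $\rho\ge1$ it is infinite, by comparison with smaller service times. Divide by $N$, use $a_N/N\to1/\lambda$, and apply Fatou's lemma. ∎

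**Proposition 3 (Necessary Tolerance).** *Let $\mathcal G$ be complete and $0\le\theta<S$. Every schedule with $t_i\le f_i^0+\theta$ for all $i$ passes the vehicles in index order. In particular, $t_i\ge f_i^0$ for all $i$.*

*Proof.* Suppose otherwise, and let $i$ be the smallest index that is overtaken by some $j>i$. Vehicles $1,\dots,i-1$ pass first and in order, so $t_{i-1}\ge f^0_{i-1}$. Hence $t_j\ge\max\{a_i,f^0_{i-1}+S\}$, where $f_0^0=-\infty$. Vehicles $i$ and $j$ are in different lanes, so

$$
t_i\ge t_j+D\ge\max\{a_i,f^0_{i-1}+D\}+S\ge f_i^0+S.
$$

This is a contradiction. ∎

### B. Vehicle Policy

*1) Markers.* Number the lanes so that lanes 1 and 2 conflict. If $\mathcal G$ is not complete, it contains an induced path on three vertices. In that case we also arrange that lane 3 conflicts with lane 1 but not with lane 2. Fix a walk $W$ in $\mathcal G$ that starts and ends at lane 1 and visits every lane. Consider the lane sequence

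$$
W,2,1,3,W\quad\text{if }\mathcal G\text{ is not complete},\qquad W,2,1,2,W\quad\text{if it is complete}.
$$

Let $\ell$ be its length, and divide the vehicles into consecutive groups of $\ell$. A group with this lane sequence is a *marker*. Its *gate* $e$ is the last vehicle of the first copy of $W$. The vehicles $e$ and $e+4$ are its *pivots*.

A *chain* is an increasing sequence of vehicles in which consecutive members have finite $\Delta$. Its length is the sum of these gaps. Let $\varphi_j$ be the greatest length of a chain ending at $j$.

**Lemma 4 (Pivots).** *Let $q$ be a pivot.*

*(a) Every $j\ne q$ is joined to $q$ by a chain of length at least $D$ whose other members lie in the marker of $q$.*

*(b) For $j\ge q$, the longest chain from $q$ to $j$ has length $\varphi_j-\varphi_q$. If $P_u$ contains no index $\ge q$, then $f_j^u\ge u+\varphi_j-\varphi_q$.*

*(c) Suppose $t_j\le t_q$ for $j<q$ and $t_j\ge t_q$ for $j>q$. Put $v=t_q$. Then $f_q^v=v$ and*

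$$
f_j^v=\max\Big\{a_j,\ \max_{q\le i<j}\big(f_i^v+\Delta(i,j)\big)\Big\}\qquad(j>q). \tag{6}
$$

*Consequently, if $u\le v$ and $f_q^u\ge v$, then $f_j^v\le f_j^u$ for all $j\ge q$.*

*Proof.* Consecutive vehicles of a marker conflict, and every lane occurs in the marker on each side of $q$. If $j$ is in the marker, follow the marker to $q$. Otherwise, first join $j$ to a marker vehicle in its own lane on its side of $q$. This proves (a).

A chain ending at $j>q$ that misses $q$ either starts after $q$ or jumps over it. By (a), it can be extended or rerouted through $q$ without becoming shorter. This and (1) give (b).

For (c), feasibility gives $f_i^v=v$ for each $i\le q$ with $t_i=v$. Thus the terms of (1) omitted from (6) are at most $v+D$. By (a), the right side of (6) is at least $v+D$. The last assertion follows by induction on $j$. ∎

Suppose a FIFO continuation starts before any vehicle in or after a given marker has passed. By Lemma 4(a), all vehicles before its gate pass at least $D$ before the gate, and all later vehicles are due at least $D$ after it. The policy will depart from FIFO only at such gates.

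*2) Base mode.* The base mode follows the FIFO continuation, with one exception. If a gate $e$ is due at time $v$ and its whole marker arrived before $v$, the policy makes a *swap*. It passes $e,\dots,e+4$ as in Table I, passes no other vehicle meanwhile, and resumes the FIFO continuation at time $t_{e+4}$.

**Table I.** Passing times minus $v$.

| | $e$ | $e+1$ | $e+2$ | $e+3$ | $e+4$ |
|---|---|---|---|---|---|
| FIFO | $0$ | $D$ | $2D$ | $3D$ | $4D$ |
| Swap, $\mathcal G$ not complete | $0$ | $D$ | $2D$ | $D$ | $2D+S$ |
| Swap, $\mathcal G$ complete | $0$ | $D+S$ | $S$ | $D+2S$ | $2D+2S$ |

Both swaps are feasible. They advance $e+4$ by a constant $g>0$, equal to $2D-S$ or $2(D-S)$.

Suppose the base mode runs from gate $e$ to a later gate $e'$, and all vehicles up to $e'$ arrived before $t_e$. If $[e,e')$ contains $m$ gates, Lemma 4(b) and (c) give

$$
t_{e'}-t_e=\varphi_{e'}-\varphi_e-mg. \tag{7}
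$$

*3) Cycles and blocks.* A *tuning* consists of a number $\eta>0$ and positive integers $n_1,\dots,n_K$ whose sum $B$ is a multiple of $\ell$. Put

$$
M=\lceil15D/\eta\rceil,\qquad T=S\chi(n)+(K+1)D.
$$

A *cycle* passes the next $n_k$ vehicles of each lane $k$ in an interval of length $T$. To construct it, take an optimal solution of (3) for $n$ with at most $K$ positive weights. For each of these sets $I$ in turn, wait $D$. Then pass up to $\lceil\omega_I\rceil$ vehicles from each lane of $I$, in parallel and with headway $S$. This takes at most $T-D$.

*Block* $c$ consists of vehicles $(c-1)B+1,\dots,cB$. Blocks are labeled good or bad in order. Let $c^-$ be the last bad block before $c$, or $0$ if there is none. Block $c$ is *good* if all of the following hold:

- **(G1)** It has at least $\eta B/g$ markers, and $\varphi$ increases by at least $T+\eta B$ from its first gate to its last.
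- **(G2)** For every $k$, the number of lane-$k$ vehicles in blocks $c^-+1,\dots,c$ is within $n_k/2$ of $(c-c^-)n_k$.
- **(G3)** $c-c^-<B$.

By (G1), $T\le BD$ whenever a good block exists. By (G2), any $j$ consecutive good blocks contain between $(j-1)n_k$ and $(j+1)n_k$ vehicles of lane $k$.

Write $e_c$ for the first gate of a good block $c$. A block is *ready* at time $u$ if it is good and all its vehicles arrived before $u$.

*4) Episodes.* The policy runs the base mode except during *episodes*. Outside an episode, suppose that under the current tuning a gate $e_{c_0}$ is due and blocks $c_0,\dots,c_0+2M+3$ are ready. Then an episode starts. It keeps this tuning through three stages.

1. Put $c_1=c_0+M$. Run the base mode until $e_{c_1}$ is due, at a time denoted $\tau_{c_1}$. Pass this gate without a swap.
2. Put $\tau_z=\tau_{c_1}+(z-c_1)T$. For $z=c_1+1,c_1+2,\dots$, run *cycle $z$* during $[\tau_{z-1},\tau_z)$, provided that block $z+M+2$ is ready at $\tau_{z-1}$. Stop at the first failure, and let $z^*$ be the last cycle run.
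3. Put $c_2=z^*+2$ and $c_3=c_2+M$. From time $\tau_{z^*}$, follow the FIFO continuation until $e_{c_2}$ is due. Then run the base mode. The episode ends when $e_{c_3}$ is due, and a new one may start at that gate.

At least one cycle is run. Blocks $c_0,\dots,c_3$ are all good, so there are fewer than $B$ of them.

After $j$ cycles, the vehicles that have passed are $1,\dots,e_{c_1}$ and the next $jn_k$ vehicles of each lane $k$. Blocks $c_1+1,\dots,c_1+j+1$ contain at least $jn_k$ vehicles of lane $k$, while blocks $c_1,\dots,c_1+j-2$ contain at most $jn_k$. Thus, for $c_1\le z\le z^*$,

$$
\text{at time }\tau_z,\text{ all of blocks}\le z-2\text{ have passed, and no vehicle of blocks}\ge z+2\text{ has.} \tag{8}
$$

In particular, each cycle uses only vehicles that have arrived, and Stage 3 starts before any vehicle in or after block $c_2$ has passed. The policy is therefore feasible and online for any online choice of tunings. Section III-D makes this choice.

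### C. Fairness for Every Input

Call a time interval $[v,v']$ *harmless* if both of the following hold:

- **(H1)** Every vehicle $i$ passing in $[v,v')$ has $t_i\le f_i^u+\theta^*$ for $u=v$ and for all $u$ with $v\le u\le a_i$.
- **(H2)** Every $i\notin P_{v'}$ has $f_i^{v'}\le f_i^u$ for all $u\in[v,v']$.

An interval on which the FIFO continuation is followed is harmless. The union of two adjacent harmless intervals is also harmless. Indeed, (H2) for the first interval transfers each comparison at the common endpoint to every earlier $u$ in that interval.

**Lemma 5 (Swaps).** *The interval $[v,v']=[t_e,t_{e+4}]$ of a swap is harmless.*

*Proof.* The five vehicles arrived before $v$, so (H1) follows from Table I.

Let $v''$ be the passing time of the vehicle that goes out of turn. This is $e+3$ in the first kind of swap and $e+2$ in the second. For $u\in[v,v'']$, the schedule follows $f^v$ during $[v,u)$, so $f^u=f^v$. For $u\in(v'',v']$, the remaining vehicles among the five pass in index order and as early as possible. Hence $f^u=f^{v'}$ outside $P_{v'}$.

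It remains to show that $f^{v'}\le f^v$ outside $P_{v'}$. For indices $\ge e+4$, this is Lemma 4(c), since $f^v_{e+4}=v+4D\ge v'$. The only other possible index is $e+2$, when $S=0$ and $\mathcal G$ is not complete. Both sides then equal $v+2D$. ∎

**Proposition 6 (Episodes).** *Every episode is harmless, whatever its tuning.*

*Proof.* Stages 1 and 3 are harmless by Lemma 5. To treat the whole episode, we compare its progress with $\Phi_c=\varphi_{e_c}$. Keep the Stage 2 definition of $\tau_c$ for $c_1\le c\le z^*+1$. For $c\in[c_0,c_1]\cup[c_2,c_3]$, put $\tau_c=t_{e_c}$.

By (8), at most $4B$ vehicles up to $e_{c_2}$ remain at time $\tau_{z^*}$. They have all arrived, so

$$
\tau_{c_2}\le\tau_{z^*}+4BD. \tag{9}
$$

*Step 1: the episode gains time on FIFO.* For $c_0\le c<c_3$ with $c\ne z^*+1$,

$$
\tau_{c+1}-\tau_c\le\Phi_{c+1}-\Phi_c-\eta B.
$$

In the base mode, this follows from (7) and the first part of (G1). For $c_1\le c\le z^*$, it follows from the second part of (G1). For $c=z^*+1$, it holds with an extra $4BD$, by (9) and (G1). Summing gives

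$$
\Phi_{c'}-\Phi_c\ge\tau_{c'}-\tau_c+\eta B(c'-c)-4BD\qquad(c_0\le c\le c'\le c_3). \tag{10}
$$

*Step 2: no vehicle falls far behind its block.* For $e_{c_0}\le i\le e_{c_3}$, let $c=c(i)$ be the largest index with $e_c\le i$. We claim that

$$
t_i\le\tau_{c(i)}+6BD. \tag{11}
$$

This is immediate for $c=c_3$. If $c<c_1$ or $c_2\le c<c_3$, then $t_i\le\tau_{c+1}\le\tau_c+2BD$.

Now let $c_1\le c\le z^*+1$, and note that $i$ lies in block $c$ or $c+1$. If $c+3\le z^*$, then (8) gives $t_i\le\tau_c+3T$. Otherwise, (9) gives $t_i\le\tau_{c_2}\le\tau_c+2T+4BD$. Since $T\le BD$, (11) follows.

*Step 3: comparison at an arbitrary time.* Let $u\in[\tau_{c_0},\tau_{z^*}]$. If $u\le\tau_{c_1}$, let $r\ge c_0$ be the least index with $\tau_r\ge u$. If $u\in(\tau_{z-1},\tau_z]$ for a cycle $z$, let $r=z+2$. By (8), (9), and the readiness conditions:

- $P_u$ contains no index $\ge e_r$;
- $\tau_r\le u+5BD$;
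- $r+M\le c_3$, and all blocks up to $r+M$ arrived before $u$.

For $e_{r+M}\le i\le e_{c_3}$, Lemma 4(b), (10), and (11) now give

$$
f_i^u\ge u+\Phi_{c(i)}-\Phi_r\ge t_i+\eta BM-15BD\ge t_i. \tag{12}
$$

*Step 4: conclusion.* Consider (H1). For $u=\tau_{c_0}$ we have $r=c_0$. Then (12) covers $i\ge e_{c_1}$, and Stage 1 covers the earlier vehicles. If $\tau_{c_0}\le u\le\min\{a_i,\tau_{z^*}\}$, then $i$ lies beyond block $r+M$, so (12) applies. If $\tau_{z^*}<u\le a_i$, Stage 3 covers $i$.

Consider (H2). Stage 3 covers $u\ge\tau_{z^*}$. For smaller $u$, (12) gives $f^u_{e_{c_3}}\ge\tau_{c_3}$, and Lemma 4(c) applies. ∎

*Proof of Theorem 1(a).* The time axis is divided into FIFO intervals, swaps, and episodes. Each swap or episode lasts at least $2D$. Hence $[0,v]$ is harmless for arbitrarily large $v$. If $i\notin P_v$, then (H2) gives $v\le f_i^v\le f_i^0$, so every vehicle eventually passes. Now (H1) gives (2). ∎

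In particular, on every input,

$$
t_i\le f_i^0+\theta^*\le a_i+iD. \tag{13}
$$

### D. Delay under Poisson Traffic

We show that bad blocks occur at rate $O(1/B)$ and that each costs time $O(B)$. The loss per block is then bounded, so blocks of size $O(\lambda/(1-\rho))$ suffice.

**Lemma 7 (Bad Blocks).** *For each $\alpha\in(0,1)$ there are positive constants $\eta,\beta,B_0$, depending only on $\alpha,\mathcal G,S,D$, with the following property. Suppose $\min_kp_k\ge\alpha$, $B\ge B_0$, and $|n_k-p_kB|\le1$ for all $k$. Then, for any fixed window of at most $L$ consecutive blocks and any $m\ge1$,*

$$
\Pr(\text{the window has at least }m\text{ bad blocks})\le\exp\Big(\frac L{\beta B}-\frac{m-1}3\Big). \tag{14}
$$

*Proof.* Put $\mu=\alpha^\ell/\ell$ and $\eta=g\mu/4$. The groups of $\ell$ vehicles are markers independently, each with probability at least $\alpha^\ell$.

In a given block, let $J$ be the number of markers. Let $\Lambda$ be the increase of $\varphi$ from its first gate to its last, and let $Y$ be the sum of $y_{s_i}$ over that range. The number of vehicles in the block outside this range has bounded mean. By the inequalities of Chebyshev and Markov, with probability $1-O(1/B)$,

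$$
J\ge3\mu B/4,\qquad SY\ge\gamma B-\eta B/2.
$$

If the vehicles in this range were all present, the base mode would pass them in time $\Lambda-(J-1)g$, by (7). Integrating (4) for that schedule gives

$$
SY\le\Lambda-(J-1)g+S. \tag{15}
$$

Thus $\Lambda\ge\gamma B+\frac52\eta B-g-S$. Also, $\chi(n)\le B\chi(p)+K$, so

$$
T\le\gamma B+KS+(K+1)D. \tag{16}
$$

For large $B$, (G1) therefore fails with probability at most $C_0/B$, where $C_0$ depends only on $\alpha,\mathcal G,S,D$.

By Lemma 4(b), (G1) depends only on the lanes within the block. Conditions (G2) and (G3) restart after each bad block. Hence the distances $R_1,R_2,\dots$ between bad blocks are independent and identically distributed.

Take $B_0\ge2/\alpha$ and $\beta\le\alpha/8$. Then $n_k/2\ge\alpha B/4$. A failure of (G2) within $\beta B$ blocks requires some lane count to deviate from its mean by more than $\alpha B/8$. Kolmogorov's inequality and a union bound give

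$$
\Pr(R_1\le\beta B)\le(C_0+64K/\alpha^2)\beta.
$$

Choose $\beta$ so that this is at most $1/2$. Then $Ee^{-R_1/(\beta B)}\le(1+e^{-1})/2<e^{-1/3}$. Start at the first bad block in the window and apply the exponential Markov inequality to the next $m-1$ distances. This gives (14). ∎

For a fixed tuning, put $A_c=a_{cB}$, $h_c=\max_{i\le cB}t_i$, and $H=2M+5$.

**Lemma 8 (Clearing Times).** *Let $c^*\ge1$. Suppose one tuning is current at all gates beyond block $c^*$, and every episode with another tuning ends at a gate of index at most $c^*B$. Fix $c>c^*$, and let $b_L$ count the bad blocks among $c-L+1,\dots,c+H$. Then*

$$
h_c\le\max_{0\le L\le c-c^*}\Big\{A_{c+H-L}+TL+C_1B(1+b_L)+c^*BD\,\mathbf 1\{L=c-c^*\}\Big\}, \tag{17}
$$

*where $C_1$ depends only on $M$ and $D$.*

*Proof.* We first show that

$$
h_j\le\max\{h_{j-1},A_j\}+9BD\qquad(j>c^*). \tag{18}
$$

Consider the times strictly between $\max\{h_{j-1},A_j\}$ and $h_j$. The waiting vehicle of least index belongs to block $j$. Outside cycles, it passes within $4D$: either it takes part in the current swap, or FIFO passes it within $D$. So the time spent outside cycles is at most $4BD$.

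By (8), a cycle $z$ meeting this interval has $j-2\le z\le j+2$. Different cycles have different labels, even in different episodes. Cycles therefore occupy at most $5BD$, which proves (18).

Let $c'$ be the largest index in $(c^*,c]$ with $h_{c'}\le A_{c'+H}$, or let $c'=c^*$ if there is none. Then

$$
h_j>A_{j+H}\qquad(c'<j\le c). \tag{19}
$$

In particular, $h_{j+1}-h_j\le9BD$ for these $j$.

Call $j$ *clean* if blocks $j,\dots,j+H$ are all good. We claim that every interval $[j,j']\subset(c',c]$ of clean indices satisfies

$$
h_{j'}-h_j\le T(j'-j)+9(2M+6)BD. \tag{20}
$$

We may assume $j'>j+2M+6$. Put $r=j+M+4$. If $e_r$ is reached outside an episode, it is due after $h_{r-1}$. By (19) and cleanliness, it then starts an episode. In either case, there is an episode with $c_0\le r<c_3$. For this episode, $c_1\le j+2M+4$ and $z^*-2>j$.

Suppose $z^*-2\le j'$. Then block $z^*+M+3$ is good, and it arrived before $h_{z^*-2}\le\tau_{z^*}$. Cycle $z^*+1$ would have been run, a contradiction. Hence $z^*>j'+2$.

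Now (8) gives $h_{j'}\le\tau_{j'+2}$ and $h_{j+2M+6}\ge\tau_{j+2M+4}$. Thus $h_{j'}-h_{j+2M+6}\le T(j'-j)$. The first $2M+6$ steps cost at most $9BD$ each, which proves (20).

Put $L=c-c'$. At most $(H+1)b_L$ indices in $(c',c]$ are not clean. The others form at most $(H+1)b_L+1$ intervals. Apply (20) on these intervals and (18) to the remaining steps. Finally, $\max\{h_{c'},A_{c'+1}\}\le A_{c'+H}$ if $c'>c^*$. If $c'=c^*$, the same bound holds with an extra $c^*BD$, by (13). This proves (17). ∎

*Proof of Theorem 1(b).* FIFO delay is at most the wait in an M/D/1 queue with service time $D$. If $\lambda\le1/(2D)$, part (a) therefore gives $E(t_i-a_i)\le D/2+S$, whatever the tunings. From now on, assume $\lambda>1/(2D)$ and put

$$
\delta=\delta(p,\lambda)=\frac{1-\rho}{4\lambda},\qquad\text{so that}\qquad \frac1\lambda=\gamma+4\delta,\quad 0<\delta<D.
$$

*Choice of tuning.* For each $\alpha\in\{1/2,1/4,\dots\}$, take the constants of Lemmas 7 and 8. By (16), we can fix $\kappa(\alpha)\ge\ell D$ so that $\delta B\ge\kappa(\alpha)$ and $|n_k-p_kB|\le1$ imply

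$$
B\ge B_0,\qquad T\le(\gamma+\delta)B,\qquad\beta B\ge H,\qquad\delta\beta B\ge6C_1. \tag{21}
$$

A pair $(\alpha,n)$ specifies a tuning. Let $U(\alpha,n)$ be the set of parameters $(p,\lambda)$ satisfying

$$
\lambda>\frac1{2D},\quad\alpha<\min_kp_k<4\alpha,\quad\max_k|n_k-p_kB|<1,\quad\kappa(\alpha)<\delta B<3\kappa(\alpha).
$$

These sets are open in the parameter space, because $\chi$ is continuous. They cover all parameters under consideration: choose $\alpha$, then a suitable multiple $B$ of $\ell$, and then round $pB$.

Fix an enumeration of the pairs. After $N$ arrivals, estimate $p$ by the lane frequencies and $\lambda$ by $N/a_N$. Among the first $N$ pairs, use the first whose set contains every parameter within distance $N^{-1/4}$ of the estimate. If there is none, start no episode. This completes the definition of the policy.

*Convergence of the tuning.* Fix the true parameters, and let $(\alpha,n)$ be the first pair whose set contains them. For a large index $i$, put $N_0=\lceil i^{1/3}\rceil$. Let $\mathcal E$ be the event that, for all $N\ge N_0$, the estimate is within $N^{-1/4}$ of the truth. Chernoff bounds give $\Pr(\mathcal E^c)=o(1/i)$. By (13), $\mathcal E^c$ contributes $o(1)$ to $E(t_i-a_i)$.

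On $\mathcal E$, for large $i$, the policy selects $(\alpha,n)$ from the $N_0$th arrival onward. An episode started earlier has block size less than $N_0$. By (G3), it ends by index $N_0+N_0^2$. Thus Lemma 8 applies with $c^*=\lceil(N_0+N_0^2)/B\rceil$.

*Delay bound.* Let $c$ be the block of vehicle $i$. Since $c^*=O(i^{2/3})$, we have $c^*D\le\delta(c-c^*)$ for large $i$. By (17) and (21), on $\mathcal E$,

$$
t_i-a_i\le(A_{c+H}-a_i)+X+C_1B(1+Z),
$$

where, with $L$ ranging over $0,\dots,c-c^*$,

$$
X=\max_L\big\{(\gamma+3\delta)BL-(A_{c+H}-A_{c+H-L})\big\},\qquad Z=\max_L\{b_L-\delta L/C_1\}.
$$

All three terms are nonnegative and are defined by the fixed tuning. We may therefore bound their unconditional means.

The first term has mean at most $(H+1)B/\lambda\le2(H+1)BD$. The variable $X$ is stochastically at most the stationary wait in an M/D/1 queue with service time $\gamma+3\delta<2D$. Hence $EX\le2D^2/\delta$.

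If $Z\ge r$ for an integer $r\ge1$, then for some $m\ge r$ and some $L\le C_1m/\delta\le\beta Bm/6$ we have $b_L=m$. By (14) and (21),

$$
\Pr(Z\ge r)\le\sum_{m\ge r}\exp\Big(1+\frac m6-\frac{m-1}3\Big).
$$

So $EZ$ is bounded by an absolute constant.

Since $B<3\kappa(\alpha)/\delta$, the total is at most a constant times $1/\delta=4\lambda/(1-\rho)$. The value of $\min_kp_k$ leaves at most two choices of $\alpha$. This proves (5). ∎

## IV. Analysis

This section draws consequences for Poisson traffic with fixed lane proportions $p$.

### A. Fairness and Capacity

Let $\lambda^*(\theta)$ be the supremum of the rates $\lambda$ at which some online $\theta$-fair policy has finite average delay. We use the convention $1/0=\infty$.

**Corollary 9 (Capacity at Every Tolerance).** *If $\mathcal G$ is not complete, then $\lambda^*(\theta)=1/(S\chi(p))$ for all $\theta\ge0$. If $\mathcal G$ is complete, then*

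$$
\lambda^*(\theta)=\begin{cases}\Big(D-(D-S)\sum_kp_k^2\Big)^{-1},&0\le\theta<S,\\[4pt] 1/S,&\theta\ge S.\end{cases}
$$

*Proof.* For $\theta\ge\theta^*$, combine Theorem 1 and Proposition 2, noting that $\chi(p)=1$ on a complete graph.

In the remaining case, FIFO is optimal by Proposition 3. On a complete graph, $f_i^0=\max\{a_i,f_{i-1}^0+\Delta(i-1,i)\}$, and the mean gap is $D-(D-S)\sum_kp_k^2$. If this exceeds $1/\lambda$, delay grows linearly. If it is smaller, the delay is a maximum of partial sums of a 1-dependent sequence with negative mean. Separating even and odd terms bounds it by the suprema of two random walks, each of finite mean. ∎

The capacity therefore has at most one jump as the tolerance grows. For $S>0$ and $\theta\ge\theta^*$, the best average delay is $\Theta(1/(1-\rho))$ as $\rho\uparrow1$, with or without the fairness constraint.

### B. Fairness and Road Topology

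FIFO loses capacity on every connected graph. Applying (15) to the first $N$ vehicles gives $\liminf f_N^0/N\ge\gamma+g\mu>\gamma$ almost surely. The topology decides whether this loss can be recovered with no lateness at all.

Take $D=2$ s and $S=1$ s, as in the simulations of [1], and assume balanced flows. With two lanes, the capacity is $2/3$ vehicles per second for every tolerance below one second. At a tolerance of one second, it is $1$ vehicle per second.

The four-lane intersection of [1] has a cycle as its conflict graph, and $\chi(p)=1/2$. Consecutive arrivals conflict with probability $1/2$, so FIFO serves at most $2/D=1$ vehicle per second. Theorem 1 handles every rate below $2/S=2$ vehicles per second, and no vehicle passes later than under FIFO.

### C. Fairness and Passing Order

Fairness can also be expressed as a limit on overtaking. Unlike (2), any such limit lowers the discharge rate.

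**Proposition 10 (Bounded Overtaking).** *For each $m\ge0$ there is $\varepsilon>0$ with the following property. Almost surely, every schedule in which no vehicle is overtaken by more than $m$ conflicting vehicles satisfies $\liminf_N N^{-1}\max_{i\le N}t_i\ge\gamma+\varepsilon$.*

*Proof.* Choose a lane $k$ with $y_k>0$ and a conflicting lane $k'$. Consider the pattern of one arrival in $k$, then $m+1$ in $k'$, then $m+1$ in $k$. Its last vehicle in $k'$ must pass between its first and last vehicles in $k$. This creates a gap of at least $D$ in lane $k$. Disjoint copies of the pattern occur with some density $\nu>0$.

Call a lane occupied during $[t_i,t_i+D)$ for each of its vehicles $i\le N$. The occupied lanes always form an independent set. Each lane is occupied for at least $S$ per vehicle, and lane $k$ for an extra $D-S$ per pattern. Weighting the occupation times by $y$ gives the claim with $\varepsilon=y_k\nu(D-S)$. ∎

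## V. Conclusion

This paper determined the capacity cost of protecting every vehicle relative to FIFO, for connected conflict graphs with Poisson traffic on every lane. Full capacity requires no lateness unless all lanes conflict. In that case, one same-lane headway is necessary and sufficient. For positive headways, the same policy has the optimal heavy-traffic order of delay.

The policy is an existence result rather than a practical design. Markers are rare, so the constant in (5) is large. The policy also assumes a shared record of arrivals and, like the underlying model, imposes no constraints on acceleration. The best constant, unequal temporal gaps, and networks of intersections are not addressed here.
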